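\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\Cc}{Cc(\hat G,\tilde G_{obs})}

\title{A Short Proof of the Concurrent-Composition Criterion for Strong $K$-Step Opacity of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
In this paper, we give a short, self-contained proof of the main verification theorem of Han, Zhang, and Li for their notion of strong $K$-step opacity ($K$-SSO).
The theorem applies to every partially-observed nondeterministic finite-state automaton and every integer $K\ge 0$.
It says that $K$-SSO holds exactly when a certain concurrent composition reaches no state with empty second component within $K$ observable steps.
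We identify that component as the set of end states of the runs whose existence the definition of $K$-SSO demands.
Both implications then follow from one equality of sets, with no case distinction.
We also recover the known upper bound on $K$ in a slightly sharper form.
Finally, a four-state example shows that the accompanying algorithm for enforcing $K$-SSO can reject a solvable instance.

\medskip
\noindent{\bf Keywords} Discrete-event system, strong $K$-step opacity, verification, concurrent composition, subset construction.

\tableofcontents

\section{Introduction}\label{sec1}

A system is opaque if an intruder who knows its model, and sees some of its events, can never be certain that secret behavior has taken place.
The concept comes from the analysis of security protocols~\cite{Mazare}.
For discrete-event systems with a set of secret states, current-state opacity~\cite{SH07} protects the present state, and standard $K$-step opacity~\cite{SH11,YL} also protects the states occupied up to $K$ observations earlier.

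Standard $K$-step opacity treats each past instant separately, so an intruder may learn that a secret state was visited without learning when.
Falcone and Marchand~\cite{FM} introduced a strong version to exclude this, and Ma, Yin, and Li~\cite{MYL} verified it by means of state recognizers.
Han, Zhang, and Li~\cite{HZL22,HZL} introduced a different strong version, which is the only one called $K$-SSO below.
Their main verification result~\cite[Theorem~3.1]{HZL} reduces $K$-SSO to bounded reachability in a concurrent composition $\Cc$ that is independent of $K$.

The closest related result is that of Balun and Masopust~\cite[Theorem~2]{BM} for standard $K$-step opacity.
Their product has the same initial pairs and the same target states, but its observer does not avoid secret states.
Zhang~\cite{Zhang} developed concurrent composition as a general verification method, and it has recently been applied to anonymity~\cite{ZZHL}.

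The present paper contributes the following.
\begin{itemize}
\item We prove~\cite[Theorem~3.1]{HZL} for the same structure and at full strength. Nondeterminism, several initial states, deadlocks, unobservable cycles, and $K=0$ are all allowed. The proof writes down the set of states reachable within $K$ steps, after which the criterion is a restatement of the definition of $K$-SSO.
\item We deduce the upper bound on $K$ in~\cite[Theorem~3.3]{HZL}, slightly sharpened.
\item We examine the use of the criterion for enforcing $K$-SSO. Soundness of~\cite[Algorithm~2]{HZL} follows from it, but the completeness asserted in~\cite[Theorem~4.5]{HZL} fails for every $K\ge0$.
\end{itemize}

\begin{remark}
The only earlier proofs of the criterion known to us are the one in~\cite{HZL} and its preliminary version in~\cite{HZL22}.
The proof in~\cite{HZL} carries a violation from the composition back to the system through four auxiliary automata, and then carries one forward again.
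Each direction has a separate case for an initially empty second component.
The proof of the analogous result in~\cite{BM} also treats the two implications separately, and makes the same case distinction in one of them.
Here the second component is computed for all runs, violating or not, so one argument gives both directions and the empty set needs no special treatment.

The ingredients are not ours.
The criterion and the composition are those of~\cite{HZL22,HZL}, and the subset construction is due to Rabin and Scott~\cite{RS}.
Keeping $\emptyset$ as an observer state is standard and is done in~\cite{BM,ZZHL}.
Indexing sets of states by a pair of observations is familiar from delayed state estimation~\cite{SH11,YL}.
What we add to the criterion is the shorter argument.
\end{remark}

Section~\ref{sec2} fixes notation and proves the one fact about observers that we need.
Section~\ref{sec3} contains the proof of the criterion and the bound on $K$.
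Section~\ref{sec4} discusses enforcement, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

A system is a nondeterministic finite-state automaton (NFA) $G=(X,\Sigma,\delta,X_0)$, with states $X$, events $\Sigma$, transition function $\delta:X\times\Sigma\to2^X$, and initial states $X_0\subseteq X$.
A \emph{run} $x\xrightarrow{s}y$ is a finite path of transitions from $x$ to $y$ with label $s\in\Sigma^*$.
It may start at any state, and it may have length zero, in which case its label is the empty word $\epsilon$.

The events are divided into observable ones, $\Sigma_o$, and unobservable ones, $\Sigma_{uo}$.
The projection $P:\Sigma^*\to\Sigma_o^*$ erases the unobservable events, and $P(s)$ is the \emph{observation} of a run labeled $s$.
A set $X_S\subseteq X$ of secret states is given, and $X_{NS}=X\setminus X_S$.
A run is \emph{non-secret} if all its states, including the first and the last, lie in $X_{NS}$.

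Let $H$ be any NFA over $\Sigma$ and $q$ a set of its states.
For $\beta\in\Sigma_o^*$ and $\sigma\in\Sigma_o$, put
\begin{align*}
R_H(q,\beta)&=\{y: H\text{ has a run }x\xrightarrow{s}y\text{ with }x\in q,\ P(s)=\beta\},\\
\delta^H_{obs}(q,\sigma)&=\{y: H\text{ has a run }x\xrightarrow{\sigma w}y\text{ with }x\in q,\ w\in\Sigma_{uo}^*\}.
\end{align*}
The second function is the usual observer transition function, made total by admitting $\emptyset$ as an argument and as a value.
We extend it to words letter by letter, with $\delta^H_{obs}(q,\epsilon)=q$.

A run has observation $\beta\sigma$ exactly when it consists of a run with observation $\beta$ followed by a run with label in $\sigma\Sigma_{uo}^*$.
Induction on $|\beta|$ therefore gives the subset-construction identity
\begin{equation}\label{eq:subset}
R_H(q,\beta)=\delta^H_{obs}\bigl(R_H(q,\epsilon),\beta\bigr).
\end{equation}

We write $E(\alpha)=R_G(X_0,\alpha)$ for the \emph{state estimate} after $\alpha\in\Sigma_o^*$.
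The state set $X_{obs}$ of the \emph{observer} $Obs(G)$ consists of the nonempty sets reachable from $E(\epsilon)$ under $\delta^G_{obs}$.
By~\eqref{eq:subset}, these are the nonempty sets $E(\alpha)$.

\section{Verification of strong \texorpdfstring{$K$}{K}-step opacity}\label{sec3}

\subsection{The notion of strong \texorpdfstring{$K$}{K}-step opacity}

For $\alpha,\beta\in\Sigma_o^*$, an \emph{$(\alpha,\beta)$-witness} is a run
\[
x_0'\xrightarrow{s_1'}x_1'\xrightarrow{s_2'}x_2'
\]
of $G$ such that $x_0'\in X_0$, $P(s_1')=\alpha$, $P(s_2')=\beta$, and the second part $x_1'\xrightarrow{s_2'}x_2'$ is non-secret.
Let $W(\alpha,\beta)$ be the set of end states $x_2'$ of all $(\alpha,\beta)$-witnesses.

\begin{definition}[{\cite[Definition~3]{HZL}}]\label{de:sso}
Let $K\ge0$ be an integer. The system $G$ is \emph{strongly $K$-step opaque} ($K$-SSO) w.r.t.\ $\Sigma_o$ and $X_S$ if, for every run
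\begin{equation}\label{eq:run}
x_0\xrightarrow{s_1}x_1\xrightarrow{s_2}x_2
\quad\text{with}\quad x_0\in X_0,\quad x_1\in X_S,\quad |P(s_2)|\le K,
\end{equation}
there is a $(P(s_1),P(s_2))$-witness, that is, $W(P(s_1),P(s_2))\ne\emptyset$.
\end{definition}

\subsection{The structure of concurrent composition}

The construction of~\cite{HZL} uses two subautomata.
The \emph{initial-secret subautomaton} $\hat G$, with state set $\hat X$, is the part of $G$ reachable from $X_S$.
For the \emph{non-secret subautomaton} $\tilde G$, delete the secret states from $G$, declare initial the non-secret members of every $q\in X_{obs}$ that meets $X_S$, and keep the reachable part.
Its observer $\tilde G_{obs}$ enters only through the transition function $\tilde\delta_{obs}=\delta^{\tilde G}_{obs}$.

\begin{definition}[{\cite[Definition~4]{HZL}}]\label{de:cc}
The \emph{concurrent composition} $\Cc$ is the NFA with states in $\hat X\times2^{X_{NS}}$, initial states
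\[
\hat X_{cc,0}=\{(x,\,q\cap X_{NS}): q\in X_{obs},\ x\in q\cap X_S\},
\]
and, from each state $(x,p)$, one transition
\[
(x,p)\xrightarrow{(\sigma,P(\sigma))}\bigl(y,\tilde\delta_{obs}(p,P(\sigma))\bigr)
\]
for each transition $x\xrightarrow{\sigma}y$ of $\hat G$.
\end{definition}

In~\cite{HZL} this transition rule is written out in four clauses, according to whether $\sigma$ is observable and whether $p$ is empty.
A state is \emph{observationally reachable within $K$ steps} if it ends a run from $\hat X_{cc,0}$ in which at most $K$ transitions have $\sigma\in\Sigma_o$.

\subsection{Verification for \texorpdfstring{$K$}{K}-SSO}

\begin{theorem}[{\cite[Theorem~3.1]{HZL}}]\label{th:main}
Let $G$ be an NFA with observable events $\Sigma_o$ and secret states $X_S$, and let $K\ge0$ be an integer.
Then $G$ is $K$-SSO if and only if no state $(\cdot,\emptyset)$ of $\Cc$ is observationally reachable within $K$ steps.
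\end{theorem}

\begin{proof}
Write $p_\alpha=E(\alpha)\cap X_{NS}$.
The initial states of $\Cc$ are the pairs $(x_1,p_\alpha)$, where $x_0\xrightarrow{s_1}x_1$ is a run from $X_0$ to $X_S$ and $\alpha=P(s_1)$.

Fix such an $\alpha$.
All states of $p_\alpha$ are initial in $\tilde G$, so the second parts of the $(\alpha,\beta)$-witnesses are exactly the runs of $\tilde G$ from $p_\alpha$ with observation $\beta$.
Also $R_{\tilde G}(p_\alpha,\epsilon)=p_\alpha$, because an unobservable transition of $\tilde G$ can leave neither $E(\alpha)$ nor $X_{NS}$.
Hence~\eqref{eq:subset} gives
\[
W(\alpha,\beta)=R_{\tilde G}(p_\alpha,\beta)=\tilde\delta_{obs}(p_\alpha,\beta)
\qquad\text{for all }\beta\in\Sigma_o^*.
\]

Since $\hat G$ contains every run from $x_1$ and $\tilde\delta_{obs}$ is total, the runs of $\Cc$ from $(x_1,p_\alpha)$ are just the runs $x_1\xrightarrow{s_2}x_2$ of $G$, with $\tilde\delta_{obs}(p_\alpha,P(s_2))$ carried along.
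The set of states observationally reachable within $K$ steps is therefore
\[
\bigl\{\bigl(x_2,\ W(P(s_1),P(s_2))\bigr):\ x_0\xrightarrow{s_1}x_1\xrightarrow{s_2}x_2\text{ is a run as in~\eqref{eq:run}}\bigr\}.
\]
Definition~\ref{de:sso} says precisely that no pair in this set has empty second component.
\end{proof}

\begin{remark}
Merge the unobservable transitions of $G$ into one graph.
Each value $\delta^G_{obs}(q,\sigma)$ or $\tilde\delta_{obs}(q,\sigma)$ then costs one graph search, in time $\mathcal O(|X|^2)$.
The composition has at most $|X|2^{|X|}$ states and $|\Sigma||X|^22^{|X|}$ transitions.
Give its observable transitions weight $1$ and the others weight $0$.
A $0$--$1$ breadth-first search finds the distance $d$, possibly infinite, from $\hat X_{cc,0}$ to the states $(\cdot,\emptyset)$, and $G$ is $K$-SSO exactly when $K<d$.
With unit-cost access to tables indexed by subsets, the total time is $\mathcal O(|\Sigma||X|^22^{|X|})$, which is within the bound stated in~\cite{HZL}.
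\end{remark}

\begin{example}[{\cite{MYL}, as reproduced in~\cite[Example~3.2]{HZL}}]
Let $X_0=\{0\}$, $X_S=\{5,7\}$, and $\Sigma_{uo}=\{u\}$, with transitions
\[
0\xrightarrow{a}1\xrightarrow{u}2\xrightarrow{b}2,\qquad
0\xrightarrow{a}3\xrightarrow{u}4\xrightarrow{b}5\xrightarrow{c}5,\qquad
0\xrightarrow{u}6\xrightarrow{a}7\xrightarrow{b}8\xrightarrow{b,c}8.
\]
Here $W(a,\epsilon)=\{1,2,3,4\}$, $W(a,b)=\{2\}$, and $W(a,bc)=\emptyset$.
The run $0\xrightarrow{ua}7\xrightarrow{bc}8$ thus appears in the composition as
\[
(7,\{1,2,3,4\})\xrightarrow{(b,b)}(8,\{2\})\xrightarrow{(c,c)}(8,\emptyset),
\]
and the system is not $2$-SSO.
\end{example}

\subsection{An upper bound on \texorpdfstring{$K$}{K} in \texorpdfstring{$K$}{K}-SSO}

\begin{theorem}\label{th:bound}
In the setting of Theorem~\ref{th:main}, let $M=|\hat X|\,(2^{|X_{NS}|}-1)$ and let $N\ge M$ be an integer.
Then $G$ is $K$-SSO if and only if it is $\min\{K,N\}$-SSO.
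\end{theorem}

\begin{proof}
If some run of $\Cc$ leads from $\hat X_{cc,0}$ to a state $(\cdot,\emptyset)$, take a shortest one.
Its states before the last are distinct and have nonempty second components, so it has at most $M$ transitions.
Thus the criterion of Theorem~\ref{th:main} gives the same answer for all $K\ge M$.
\end{proof}

When $X_S\neq\emptyset$, we may take $N=|\hat X|2^{|X_{NS}|}-1$, which gives~\cite[Theorem~3.3]{HZL}.
The counting argument is the one used there, except that the states $(\cdot,\emptyset)$ are left out of the count.
When $X_S=\emptyset$, the system is $K$-SSO for every $K$.

\section{Enforcement of strong \texorpdfstring{$K$}{K}-step opacity}\label{sec4}

Nothing in Section~\ref{sec3} depends on this section.
Its purpose is to show which claims of~\cite{HZL} about enforcing $K$-SSO follow from the criterion.

\subsection{Problem formulation}

Let $\Sigma_c\subseteq\Sigma$ be a set of controllable events, and call a transition \emph{controllable} if its label is in $\Sigma_c$.
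The problem is to delete a set of controllable transitions so that the remaining system is $K$-SSO.

Call a run~\eqref{eq:run} \emph{leaking} if it has no witness.
Algorithm~2 of~\cite{HZL} iterates as long as the criterion of Theorem~\ref{th:main} fails.
If some leaking run has no controllable transition, it answers ``No''.
Otherwise it deletes the last controllable transitions of leaking runs and recomputes its structures for the reduced system.

\subsection{Enforcement of \texorpdfstring{$K$}{K}-SSO}

If the loop ends without the answer ``No'', the reduced system satisfies the criterion, so it is $K$-SSO by Theorem~\ref{th:main}.
This is the soundness statement~\cite[Theorem~4.3]{HZL}, with the same argument as there.
The completeness statement~\cite[Theorem~4.5]{HZL} asserts that the answer ``No'' occurs only when the problem has no solution.
The following example refutes it for every $K\ge0$.

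\begin{example}\label{ex:counter}
Let $X=\{0,1,2,3\}$, $X_0=\{0,2\}$, $X_S=\{3\}$, $\Sigma_o=\{a,b,c\}$, $\Sigma_{uo}=\{u\}$, and $\Sigma_c=\{c,u\}$, with transitions
\[
0\xrightarrow{c}0,\qquad 0\xrightarrow{u}1,\qquad 0\xrightarrow{a}3,\qquad
1\xrightarrow{a}2,\qquad 1\xrightarrow{b}3,\qquad 2\xrightarrow{b}2.
\]
No transition leaves state $3$, so $s_2=\epsilon$ in every run~\eqref{eq:run}.
Hence, in $G$ or any subsystem, such a run leaks exactly when $E(P(s_1))=\{3\}$, with the estimate taken in that system.

The estimates of $G$ that contain $3$ are
\[
E(c^ja)=\{2,3\}\quad(j\ge0),\qquad E(b)=\{2,3\},\qquad E(c^jb)=\{3\}\quad(j\ge1).
\]
The leaking runs are therefore $0\xrightarrow{c^j}0\xrightarrow{u}1\xrightarrow{b}3$ with $j\ge1$.
In each of them the last controllable transition is $0\xrightarrow{u}1$, and the algorithm deletes it (Lines~16--18).
In the reduced system $E(a)=\{3\}$, so the run $0\xrightarrow{a}3$ leaks.
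This run has no controllable transition, and the algorithm answers ``No'' (Lines~12--13).

However, deleting only $0\xrightarrow{c}0$ from $G$ solves the problem.
The nonempty estimates are then $\{0,1,2\}$, $\{2,3\}$, and $\{2\}$, so no run leaks.
\end{example}

\section{Concluding remarks}\label{sec5}

The second component of $\Cc$ records the end states of the witnesses required by the definition of $K$-SSO.
This follows from the subset-construction identity, and it proves both directions of the verification theorem of~\cite{HZL} at once.

Enforcement is more delicate, because one transition can lie on a leaking run and also on the only witness for another run.
In Example~\ref{ex:counter} that transition is $0\xrightarrow{u}1$.
A complete enforcement procedure must therefore be able to keep the last controllable transition of a leaking run and cut the run earlier.

\end{document}
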